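\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\veca}{\boldsymbol{a}}
\newcommand{\vecb}{\boldsymbol{b}}
\newcommand{\vecc}{\boldsymbol{c}}
\newcommand{\vecd}{\boldsymbol{d}}
\newcommand{\vecp}{\boldsymbol{p}}
\newcommand{\vecq}{\boldsymbol{q}}
\newcommand{\vect}{\boldsymbol{t}}
\newcommand{\vecv}{\boldsymbol{v}}
\newcommand{\vecw}{\boldsymbol{w}}
\newcommand{\vecx}{\boldsymbol{x}}
\DeclareMathOperator{\kl}{D}

\title{Comparing the Two Ends of the Bisection:\\
A Short Proof for Cost Constrained\\ Geometric Huffman Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given for the theorem of B\"ocherer, Altenbach, Malsbender, and Mathar that \emph{cost constrained geometric Huffman coding} (\textsc{ccGhc}) becomes optimal as the blocklength grows. The proof compares the two codes at the ends of the final bisection interval. It uses no derivatives, no KKT conditions, and no formula for the optimal distribution, and it does not rely on the optimality of geometric Huffman coding. It covers every budget from the smallest symbol cost to the average cost of the target distribution, provided that the bisection starts from a valid interval and its tolerance tends to zero. The statement fails outside this range of budgets, and in general also for a fixed tolerance.
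\end{abstract}

\section{Introduction}

The facades of the ICT cubes of RWTH Aachen University were designed to carry a text, encoded in a sequence of sun protection slats. The sequence should look random, and the average width of the slats should stay within a budget. For this task, B\"ocherer, Altenbach, Malsbender, and Mathar \cite{facade} introduced \textsc{ccGhc}, which runs \emph{geometric Huffman coding} (\textsc{Ghc}) \cite{ghc} inside a bisection over a Lagrange multiplier. For a binding budget and a sufficiently precise bisection, their main result \cite[Prop.~1]{facade} asserts the following for blocks of growing length.
\begin{enumerate}
\item[P1.] The average cost per symbol never exceeds the budget.
\item[P2.] The average cost per symbol tends to the budget.
\item[P3.] The Kullback-Leibler (KL) distance per symbol from the target probability mass function (pmf) tends to the smallest value that the budget allows.
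\end{enumerate}

The proof in \cite{facade} studies the optimal distance as a function of the budget. It solves the KKT conditions, shows by differentiation and a sensitivity theorem that this function is strictly convex, and derives an identity for the offset from its tangents. A tangent argument as in \cite{modulation} then shows that good codes exist, and a chord argument shows that the algorithm finds them. Two results are imported from \cite{ghc}: the optimality of \textsc{Ghc}, and a bound on its KL distance that is obtained from a second, greedy algorithm.

The proof below needs none of these steps. The bisection ends with one code on each side of the budget. Their multipliers are close, so their symbol frequencies are close. One code respects the budget and the other has at most the optimal distance, up to a vanishing term, so in the limit both have both properties. The only fact needed about \textsc{Ghc} is that it loses at most one bit, and we read this off its updating rule. Beyond that, we use only the nonnegativity of the KL distance between pmfs, the continuity and strict convexity of $z\log z$, and the compactness of the probability simplex.

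\section{Approach}

\subsection{Problem Modelling}
Let $\vect$ be a target pmf on the symbols $1,\dotsc,m$, let $\vecw\in\mathbb{R}^m$ be their costs, and let $S$ be the budget. As in \cite{facade}, symbols with $t_i=0$ are never used and are removed, so that all $t_i>0$. Write $w_{\min}=\min_i w_i$. For a pmf $\vecp$ and a positive vector $\vecx$, let
\begin{align}
\kl(\vecp\Vert\vecx)=\sum_i p_i\log\frac{p_i}{x_i},\qquad F(\vecp)=\kl(\vecp\Vert\vect),
\end{align}
with logarithms to base $2$ and $0\log 0=0$. Since $z\log z$ is continuous and strictly convex on $[0,1]$, so is $F$ on the probability simplex. For $S\geq w_{\min}$, there is therefore exactly one pmf $\vecp^*$ that minimizes $F(\vecp)$ subject to $\vecw^T\vecp\leq S$.

Parsing fair bits with a full prefix-free code generates a \emph{dyadic} pmf, i.e., one whose nonzero entries are integer powers of $2$. The aim is to approach $F(\vecp^*)$ with dyadic pmfs on blocks $s=(s_1,\dotsc,s_k)$ of $k$ symbols. We write $\vecp^k$ for the $k$-fold product of a pmf $\vecp$, and $\vecv_k$ for the vector of block costs $w_{s_1}+\dotsb+w_{s_k}$.

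\subsection{Cost Constrained Geometric Huffman Coding}
For a positive vector $\vecx$, the dyadic pmf $\textsc{Ghc}(\vecx)$ is defined recursively \cite{ghc}. A single entry gets probability $1$. Otherwise, the two smallest entries $\alpha\leq\beta$ are replaced by the one entry
\begin{align}
\gamma=\max\bigl\{\beta,\,2\sqrt{\alpha\beta}\bigr\},\label{eq:rule}
\end{align}
and the recursion assigns some probability $\delta$ to $\gamma$. If $\gamma=\beta$, i.e., if $\beta\geq4\alpha$, then $\beta$ gets $\delta$ and $\alpha$ gets $0$. If not, both get $\delta/2$. Ties between entries are broken by any fixed rule.

For a multiplier $\lambda\geq0$, define
\begin{align}
\vecd_{k,\lambda}=\textsc{Ghc}(\vect^k\circ2^{-\lambda\vecv_k}),
\end{align}
where the product $\circ$ and the exponential are taken entrywise. Call $\lambda$ \emph{feasible} if $\vecv_k^T\vecd_{k,\lambda}\leq kS$. Call an interval $[\ell,u]\subset[0,\infty)$ \emph{valid} if $u$ is feasible and $\ell$ is infeasible or zero. The algorithm of \cite{facade} is the following.

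\medskip
\noindent\textbf{Algorithm 1.} $\textsc{ccGhc}(\vect^k,\vecv_k,kS)$ with tolerance $\epsilon>0$
\begin{enumerate}
\item Start from a valid interval $[\ell,u]$.
\item If the midpoint of $[\ell,u]$ is feasible, move $u$ there; otherwise move $\ell$ there. Repeat until $u-\ell<\epsilon$.
\item Return $\vecd_{k,u}$.
\end{enumerate}
\medskip
By construction, the interval remains valid throughout.

\subsection{Asymptotic Achievability}
We now state \cite[Prop.~1]{facade} with its hypotheses written out.
\begin{proposition}\label{prop:main}
Let $w_{\min}\leq S\leq\vecw^T\vect$. For each $k$, compute $\vecd_k=\textsc{ccGhc}(\vect^k,\vecv_k,kS)$ from any valid initial interval with tolerance $\epsilon_k$, where $\epsilon_k\to0$. Then $\vecv_k^T\vecd_k/k\leq S$ for all $k$, and as $k\to\infty$,
\begin{align}
\frac{\kl(\vecd_k\Vert\vect^k)}{k}\to\kl(\vecp^*\Vert\vect)
\quad\text{and}\quad
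\frac{\vecv_k^T\vecd_k}{k}\to S.\label{eq:limits}
\end{align}
\end{proposition}
\begin{proof}
See Section~\ref{sec:analysis}.
\end{proof}

The analysis in \cite{facade} assumes $w_{\min}<S<\vecw^T\vect$ and treats the search over $\lambda$ as exact. Proposition~\ref{prop:main} includes the two end points and lets $\epsilon_k$ vanish at any speed. Its proof uses only that the returned multiplier is the upper end of a valid interval shorter than $\epsilon_k$. It thus applies equally to an exact search for the smallest feasible multiplier.

\section{Choosing the Parameters}
\label{sec:parameters}
We check that valid intervals exist and that the other two hypotheses cannot be dropped. These remarks use Lemma~\ref{lem:symbol} and the symbol pmf $\bar{\vecd}$ defined just before it. They are not needed for the proof of Proposition~\ref{prop:main}.

\subsection{Initial Interval}
Let $S>w_{\min}=w_j$. Lemma~\ref{lem:symbol}, with $\vecp$ concentrated on $j$, gives $\lambda(\vecw^T\bar{\vecd}-w_{\min})\leq\log(2/t_j)$. Hence $[0,u_0]$ is valid for all $k$ if
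\begin{align}
u_0\geq\frac{\log(2/t_j)}{S-w_{\min}}.\label{eq:start}
\end{align}
For the ICT cubes, $\vect$ is uniform, $\vecw=(0.18,0.18,0.31)^T$, and $S=0.2063$, so $u_0=99$ suffices.

Let $S=w_{\min}$ and fix $k$. For large $\lambda$, the entries of $\vect^k\circ2^{-\lambda\vecv_k}$ for blocks of cost above $kS$ sum to less than a quarter of each other entry. Since $\gamma\leq\alpha+\beta$, \textsc{Ghc} first combines these entries with one another and then gives the result probability $0$. So large $\lambda$ are again feasible.

\subsection{Budget and Tolerance}
If $S<w_{\min}$, no pmf meets the budget. If $S>\vecw^T\vect$, then $\vecp^*=\vect$. By Lemma~\ref{lem:symbol}, the first limit in \eqref{eq:limits} then forces $\bar{\vecd}_k\to\vect$, which contradicts the second.

If the tolerance and the initial interval are both fixed, the final $u$ lies in a finite grid. Along some subsequence, $u$ is then constant and $\bar{\vecd}_k$ converges. By Lemma~\ref{lem:symbol}, the limit is the unique minimizer of $F(\vecp)+u\vecw^T\vecp$. Thus \eqref{eq:limits} can hold for only finitely many budgets $S$.

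\section{Analysis of \textsc{ccGhc}}
\label{sec:analysis}
Subsection~A turns the updating rule \eqref{eq:rule} into an inequality for pmfs of single symbols. Subsection~B deduces Proposition~\ref{prop:main} by substituting three pmfs into that inequality.

\subsection{From Blocks to Symbols}
The first lemma is equivalent to the one-bit bound in the proof of \cite[Prop.~2]{ghc}. We prove it directly. The argument exploits the order in which entries are merged, as does Gallager's bound on the redundancy of Huffman codes \cite{gallager}.

\begin{lemma}\label{lem:bit}
Let $\vecx$ be a positive vector and $\vecd=\textsc{Ghc}(\vecx)$. Then $\kl(\vecd\Vert\vecx)\leq\kl(\vecq\Vert\vecx)+1$ for every pmf $\vecq$.
\end{lemma}
\begin{proof}
In both cases of \eqref{eq:rule}, the entries $\alpha$ and $\beta$ together contribute $\delta\log(\delta/\gamma)$ to the KL distance. A step therefore leaves this distance unchanged, and $\kl(\vecd\Vert\vecx)=-\log r$, where $r$ is the single entry left at the end.

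A step lowers the sum of the entries by at most $\beta-\alpha$, since $\gamma\geq2\alpha$. It raises the smallest entry by at least $\beta-\alpha$, since $\gamma\geq\beta$. So the sum plus the smallest entry never decreases. Its final value is $2r$, hence $\sigma=\sum_ix_i\leq2r$, and
\[
\kl(\vecq\Vert\vecx)=\kl(\vecq\Vert\vecx/\sigma)-\log\sigma\geq-\log r-1.\qedhere
\]
\end{proof}

For a pmf $\vecd$ on blocks of length $k$, the \emph{symbol pmf} $\bar{\vecd}$ is the average of its $k$ marginals. This is a standard tool in distribution matching, see, e.g., \cite{kramer}. By linearity of expectation, every function $h$ on the symbols satisfies
\begin{align}
\sum_s d_s\bigl[h(s_1)+\dotsb+h(s_k)\bigr]=k\sum_i\bar d_i\,h(i).\label{eq:linear}
\end{align}
In particular, $\vecv_k^T\vecd/k=\vecw^T\bar{\vecd}$.

\begin{lemma}\label{lem:symbol}
Let $\vecd=\vecd_{k,\lambda}$. For every pmf $\vecp$ on the symbols,
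\begin{align}
F(\bar{\vecd})\leq\frac{\kl(\vecd\Vert\vect^k)}{k}\leq F(\vecp)+\lambda\vecw^T(\vecp-\bar{\vecd})+\frac1k.\label{eq:symbol}
\end{align}
\end{lemma}
\begin{proof}
Apply \eqref{eq:linear} to $h(i)=\log(\bar d_i/t_i)$, ignoring symbols with $\bar d_i=0$, which do not occur under $\vecd$. This gives
\begin{align*}
\kl(\vecd\Vert\vect^k)-kF(\bar{\vecd})=\kl(\vecd\Vert\bar{\vecd}^{\,k})\geq0,
\end{align*}
which is the left inequality. The right one is Lemma~\ref{lem:bit} for $\vecx=\vect^k\circ2^{-\lambda\vecv_k}$ and $\vecq=\vecp^k$, namely
\[
\kl(\vecd\Vert\vect^k)+k\lambda\vecw^T\bar{\vecd}\leq kF(\vecp)+k\lambda\vecw^T\vecp+1.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
Let $[\ell_k,u_k]$ be the final interval and let $\vecb_k=\bar{\vecd}_k$ be the symbol pmf of the output $\vecd_{k,u_k}$. Let $\veca_k$ be the symbol pmf of $\vecd_{k,\ell_k}$ if $\ell_k>0$, and let $\veca_k=\vect$ if $\ell_k=0$. Since the interval is valid and $S\leq\vecw^T\vect$,
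\begin{align}
\frac{\vecv_k^T\vecd_k}{k}=\vecw^T\vecb_k\leq S\leq\vecw^T\veca_k.\label{eq:sides}
\end{align}
In particular, the budget is met. For every pmf $\vecp$, we have
\begin{align}
F(\veca_k)&\leq F(\vecp)+\ell_k\vecw^T(\vecp-\veca_k)+1/k,\label{eq:a}\\
F(\vecb_k)&\leq F(\vecp)+u_k\vecw^T(\vecp-\vecb_k)+1/k.\label{eq:b}
\end{align}
This is Lemma~\ref{lem:symbol}, except that for $\ell_k=0$, \eqref{eq:a} holds because $F(\vect)=0$.

First, put $\vecp=\vecp^*$ in \eqref{eq:a}. Since $\vecw^T\vecp^*\leq S\leq\vecw^T\veca_k$,
\begin{align}
F(\veca_k)\leq F(\vecp^*)+1/k.\label{eq:good}
\end{align}

Second, put $\vecp=\vecc_k=(\veca_k+\vecb_k)/2$ in \eqref{eq:a} and \eqref{eq:b} and add:
\begin{multline}
F(\veca_k)+F(\vecb_k)-2F(\vecc_k)\\
\leq\frac{u_k-\ell_k}{2}\,\vecw^T(\veca_k-\vecb_k)+\frac2k.\label{eq:mid}
\end{multline}
The right-hand side tends to $0$. Let $(\veca,\vecb)$ be any limit point of $(\veca_k,\vecb_k)$. As $F$ is continuous and strictly convex, \eqref{eq:mid} gives $\veca=\vecb$. Then \eqref{eq:sides} gives $\vecw^T\vecb=S$, and \eqref{eq:good} gives $F(\vecb)\leq F(\vecp^*)$. Hence $\vecb=\vecp^*$. By compactness of the simplex, $\vecb_k\to\vecp^*$ and $\vecw^T\vecb_k\to S$, which is the second limit in \eqref{eq:limits}.

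Third, put $\vecp=\vecb_k$ and $\lambda=u_k$ in Lemma~\ref{lem:symbol}:
\begin{align}
F(\vecb_k)\leq\frac{\kl(\vecd_k\Vert\vect^k)}{k}\leq F(\vecb_k)+\frac1k.
\end{align}
Both bounds tend to $F(\vecp^*)$, which is the first limit in \eqref{eq:limits}. Proposition~\ref{prop:main} is proved.\hfill$\square$

\subsection{Remarks}
Two of the steps are classical in other settings. The comparison \eqref{eq:good} is Everett's argument for minimizers of a Lagrangian \cite{everett}. Testing two near-minimizers against their midpoint is how Csisz\'ar proves the existence of I-projections \cite{csiszar}. Here the midpoint is taken between the two ends of the bisection, so that only the difference of the multipliers enters \eqref{eq:mid}. The multipliers need not converge or even stay bounded.

Inequality \eqref{eq:mid} also gives a speed of convergence. Let $\Delta=\max_iw_i-w_{\min}$ and $g=\vecw^T(\veca_k-\vecb_k)$, so that $0\leq g\leq\Delta\lVert\veca_k-\vecb_k\rVert_1/2$. The left-hand side of \eqref{eq:mid} equals $\kl(\veca_k\Vert\vecc_k)+\kl(\vecb_k\Vert\vecc_k)$. Pinsker's inequality for pmfs, $\kl(\vecp\Vert\vecq)\geq\lVert\vecp-\vecq\rVert_1^2/(2\ln2)$ \cite[Lemma~11.6.1]{cover}, thus yields $g^2\leq\Delta^2(\epsilon_kg+2/k)$, and therefore
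\begin{align}
g\leq\eta_k=\Delta^2\epsilon_k+\Delta\sqrt{2/k}.
\end{align}
By \eqref{eq:sides} and by Lemma~\ref{lem:symbol} with $\vecp=\vecp^*$,
\begin{align}
0&\leq S-\frac{\vecv_k^T\vecd_k}{k}\leq\eta_k,\\
0&\leq\frac{\kl(\vecd_k\Vert\vect^k)}{k}-\kl(\vecp^*\Vert\vect)\leq u_k\eta_k+\frac1k.
\end{align}
For $w_{\min}<S\leq\vecw^T\vect$, a fixed initial interval $[0,u_0]$ as in \eqref{eq:start}, and $\epsilon_k=k^{-1/2}$, both gaps are $O(k^{-1/2})$.

\end{document}
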